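# Sharp deterministic complexity bounds for iterative regularization in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many applications of the forward operator and its adjoint a deterministic method needs, in the worst case, to reach the rate $\delta^\kappa$ under a variational inequality of Hölder type. If the preimage space is smooth and $q$-convex and the data space is $s$-smooth, then $O(\delta^{-(q-\kappa)/(1+q-q/s)})$ applications suffice, also for nonlinear problems with a small tangential cone constant. For all $1\le s\le 2\le q<\infty$ we construct spaces in which this order is necessary even for linear problems. For operators from $L^r$ to $L^\infty$, with $1<r<\infty$ and $q=\max\{2,r\}$, the exact order is $\delta^{-(q-\kappa)}$. This is the stopping index of the iteratively regularized Landweber iteration, so no deterministic method improves on its worst case order. For data in $L^1$, the $q$-th root of this number is necessary and sufficient.

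**Keywords:** regularization, Banach space, Landweber iteration, acceleration, information-based complexity

The norm in which the data of an inverse problem are measured is usually chosen to fit the noise. We show that this choice also determines how fast the problem can be solved.

Consider, for instance, the recovery of $c\in L^r(\Omega)$ in
$$-\Delta u+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega$$
from observations of $u$. Uniformly bounded noise suggests the data space $L^\infty$, and impulsive noise suggests $L^1$, cf. [9, 18]. Each application of the forward operator, its derivative or the adjoint derivative requires the solution of a boundary value problem. The number of such *evaluations* is therefore a natural measure of cost.

In general terms, we deal with an equation $F(x)=y$ between real Banach spaces $X$ and $Y$. It has a solution $x^\dagger$, and the data satisfy
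$$\|y-y^\delta\|\le\delta \tag{1}$$
with known $\delta>0$. After a translation, the initial guess is $x_0=0$.

Kaltenbacher [9] proved rates $O(\delta^\kappa)$, $0<\kappa\le1$, in the Bregman distance for the iteratively regularized Landweber iteration, with $X$ smooth and $q$-convex and $Y$ arbitrary. With suitable parameters it stops after $O(\delta^{-(q-\kappa)})$ steps, and Remark 3 of [9] suggests that the relation obtained between error and damping parameter is optimal. Rates have since been proved for Newton–Landweber methods [10] and, with Hilbert data space, for the undamped iteration [8]. Momentum variants in Banach space are studied in [19]. In Hilbert space, conjugate gradients need only the square root of the Landweber count, and this is best possible [14]. Our aim is to find out what replaces this square root under the hypotheses of Banach space regularization theory.

The lower bounds of convex optimization [6] do not answer this question. They concern general convex functions accessed through a local oracle, whereas a regularization method sees the whole residual and may apply the adjoint to any functional. This difference matters. For matrices from $\ell^2$ to $\ell^\infty$, accuracy $\epsilon$ in the associated matrix game costs $\epsilon^{-2/3}$ matrix-vector products, up to logarithms of the dimensions and of $\epsilon$ [11, 12], while subgradient methods take $\epsilon^{-2}$ steps. Our main result, Theorem 2, shows that no such gain is possible with data in the infinite dimensional space $L^\infty$. It also gives the sharp exponent for every pair of power types of convexity and smoothness.

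We first fix some notation. Let $2\le q<\infty$, $R(x)=\frac1q\|x\|^q$ and $q^*=\frac q{q-1}$. Throughout, $X$ is smooth, $J=R'$ is its duality mapping, and $X$ is $q$-convex:
$$D(\tilde x,x):=R(\tilde x)-R(x)-\langle Jx,\tilde x-x\rangle\ge c_q\|\tilde x-x\|^q. \tag{2}$$
Then $X$ is reflexive, $J$ is bijective, and $J^{-1}$ is uniformly continuous on bounded sets. For $1\le s\le2$ we call $Y$ $s$-smooth if
$$\|v+w\|^s\le\|v\|^s+s\langle j_s(v),w\rangle+C_s\|w\|^s\qquad(v,w\in Y), \tag{3}$$
where $j_s$ is a selection of $\partial(\frac1s\|\cdot\|^s)$. Every Banach space is $1$-smooth with $C_1=2$, so $s=1$ is the setting of [9]. The dual of a uniformly convex, $q^*$-smooth space is smooth and $q$-convex. See [18] for these facts.

Lebesgue spaces are taken over a bounded domain with normalized measure. Whenever $X=L^r$, it is understood that $1<r<\infty$ and $q=\max\{2,r\}$.

We assume that $\|x^\dagger\|\le\rho$ with known $\rho$, and that $F$ is Gateaux differentiable on $\mathcal B=\{\|x\|\le4\rho\}$ with
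$$\|F'(x)\|\le1,\qquad \|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\tfrac1{20}\|F(\tilde x)-F(x)\|\qquad(x,\tilde x\in\mathcal B). \tag{4}$$
The regularity of $x^\dagger$ is expressed by a variational inequality, cf. [7, 18]: for some $\beta>0$ and $\kappa\in(0,1]$,
$$\langle Jx^\dagger,x^\dagger-x\rangle\le\tfrac12D(x,x^\dagger)+\beta\|F(x)-y\|^\kappa\qquad(x\in\mathcal B). \tag{5}$$
The inequality used in [9] has the form
$$|\langle Jx^\dagger,x-x^\dagger\rangle|\le\beta' D(x^\dagger,x)^{\frac{1-\nu}2}\|F'(x^\dagger)(x-x^\dagger)\|^\nu\qquad(x\in\mathcal B) \tag{6}$$
with $\nu\in(0,1]$. It implies (5) with $\kappa=\frac{2\nu}{1+\nu}$ and $\beta=\beta(\beta',\nu)$. To see this, apply (6) at $x'=\frac12(x+x^\dagger)$, note that
$$D(x^\dagger,x')\le\langle Jx'-Jx^\dagger,x-x'\rangle\le D(x,x^\dagger),$$
and use Young's inequality and (4).

The upper bounds will be attained by an inexact Newton method. Its inner iteration approximately minimizes $\|Az-b\|+h(z)$, where $A$ is linear with $\|A\|\le1$ and $h$ is convex and continuous. Given $\mu>0$ and $T\in\mathbb N$, it starts from $z_0=0$, $G_0=0$ and computes, for $t=1,\dots,T$,
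$$\begin{aligned}
\lambda_t&=W_{t-1}'(G_{t-1}+Az_{t-1}-b),\\
z_t&=\operatorname*{argmin}_{z\in X}\ \big\{\langle A^*(\lambda_1+\dots+\lambda_t),z\rangle+t\,h(z)+\Phi_{t-1}(z)\big\},\\
G_t&=G_{t-1}+Az_t-b .
\end{aligned} \tag{7}$$
The output is $\bar z=\frac1T\sum_{t=1}^Tz_t$. Each step applies $A$ and $A^*$ once, and the minimization requires no further evaluations. We write $d_t=z_t-z_{t-1}$ and consider two settings, each with its own exponent $\omega$.

**(A)** $Y$ is $s$-smooth and $\omega=1+\frac1q-\frac1s$. With $a=\mu T^{1/s-1/q}$ we take
$$W_t(G)=(\|G\|^s+a^s)^{1/s},\qquad W_t'(G)=W_t(G)^{1-s}j_s(G),\qquad \Phi_t=\frac{C_s\,a}{c_q\,\mu^q}\,R .$$

**(B)** $X=L^r$, $Y=L^1$ and $\omega=1$. We use the pointwise square functions
$$S_t=\Big(\sum_{i=1}^td_i^2\Big)^{1/2},\qquad Q_t=\Big(\sum_{i=1}^t(Ad_i)^2\Big)^{1/2}$$
and take, with $0/0=0$,
$$W_t(G)=\int\sqrt{G^2+Q_t^2},\qquad W_t'(G)=\frac G{\sqrt{G^2+Q_t^2}},\qquad \Phi_t(z)=\mu^{1-r}\int(|z|+S_t)^r .$$

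In both settings $W_t$ is convex, $W_t\ge\|\cdot\|$, and $W_t'$ is a subgradient of norm at most one. The minimizers in (7) exist and are unique, since $\Phi_t$ is strictly convex and grows superlinearly.

The outer iteration uses the tolerances $\varepsilon_k=2^{1-k}\rho$ and stops at
$$k_*=\min\{k\ge0:\varepsilon_k\le20\delta\}.$$
For $k<k_*$ it tries $\mu=\varepsilon_k,2\varepsilon_k,4\varepsilon_k,\dots$, each time running (7) with
$$A=F'(x_k),\quad b=y^\delta-F(x_k),\quad h(z)=\frac{\varepsilon_k}{\mu^q}R(x_k+z),\quad T=\Big\lceil\Big(\frac{M\mu}{\varepsilon_k}\Big)^{1/\omega}\Big\rceil . \tag{8}$$
The first output with $\|A\bar z-b\|\le\varepsilon_k/3$ is accepted, and $x_{k+1}=x_k+\bar z$. Here $M\ge1$ is a constant. Neither $\kappa$ nor $\beta$ enters the method.

*Remark 1.* Setting (A) adapts the accelerated methods for Hölder smooth convex minimization [13, 3], where the exponent $\omega$ originates. The prediction of the next residual in (7) follows [17]. The weights in (B) are modelled on AdaGrad [4] and on Burkholder's method for martingale inequalities [2], which was brought into online learning in [5].

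**Theorem 1.** *Let $X$ be smooth and $q$-convex, and let (A) or (B) hold. Assume $\|x^\dagger\|\le\rho$, (4), (5), and (1) with $0<\delta\le\rho$. If $M$ is sufficiently large, depending only on the spaces, then the method is well defined and*
$$c_q\|x_{k_*}-x^\dagger\|^q\le D(x_{k_*},x^\dagger)\le C\delta^\kappa .$$
*It uses at most $C\delta^{-\frac{q-\kappa}{q\omega}}$ evaluations in total. The constant $C$ depends only on the spaces and on $M,\rho,\beta,\kappa$.*

For the converse, linear problems suffice. Let $\mathcal P$ be the set of pairs $(A,x^\dagger)$ with $A:X\to Y$ linear, $\|A\|\le1$ and $\|x^\dagger\|\le\rho$, such that (5) holds for $F=A$ and $y=Ax^\dagger$. Define $\mathcal P'$ in the same way with (6).

A *method with $n$ rounds* knows the spaces, all constants, $\delta$ and $y^\delta$. In round $t$ it chooses $(u_t,\lambda_t)\in X\times Y^*$ and receives $(Au_t,A^*\lambda_t)$ exactly. After $n$ rounds it returns some $\hat x\in X$. Its choices may be arbitrary deterministic functions of the information received. Put
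$$e(n,\delta)=\inf_{\text{methods}}\ \sup\big\{\|\hat x-x^\dagger\|^q:\ (A,x^\dagger)\in\mathcal P,\ \|Ax^\dagger-y^\delta\|\le\delta\big\}.$$

The extremal spaces are defined on the tree $\Gamma$ of nonempty finite sequences of positive integers. Write $\gamma'\preceq\gamma$ if $\gamma'$ is an initial segment of $\gamma$. Let $Z_2=\ell^2(\Gamma)$, and let $Z_1$ be the space of functions on $\Gamma$ for which
$$\|\varphi\|_{Z_1}=\sup_{\gamma\in\Gamma}\Big|\sum_{\gamma'\preceq\gamma}\varphi(\gamma')\Big|$$
is finite. Taking these partial sums maps $Z_1$ isometrically onto $\ell^\infty(\Gamma)$. For $1<s<2$, let $Z_s$ consist of the real valued functions in the complex interpolation space
$$[Z_1,Z_2]_\theta,\qquad\theta=2-\tfrac2s .$$
Interpolation with a Hilbert space as a source of smoothness goes back to [15], and interpolation involving variation norms is studied in [16].

**Theorem 2.** *For $1\le s\le2\le q<\infty$, the space $Z_s$ is $s$-smooth, and it is uniformly convex if $s>1$. The space $(Z_{q^*})^*$ is smooth and $q$-convex. Consider any of the following cases:*

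*(i) $X=L^r$, $Y=L^\infty$ or $Y=C[0,1]$, and $\omega=\frac1q$;*

*(ii) $Y=Z_s$ and $\omega=1+\frac1q-\frac1s$, where either $X=(Z_{q^*})^*$, or $X=L^r$ with $q\le s^*$;*

*(iii) $X=L^r$, $Y=L^1$, and $\omega=1$.*

*Then for all $\rho,\beta>0$ and $\kappa\in(0,1]$ there are $c,C>0$ such that*
$$c\Big(\delta^\kappa+n^{-\frac{q\omega\kappa}{q-\kappa}}\Big)\le e(n,\delta)\le C\Big(\delta^\kappa+n^{-\frac{q\omega\kappa}{q-\kappa}}\Big)\qquad(n\ge1,\ 0<\delta\le\rho). \tag{9}$$
*If $X=L^r$, or $q=2$, or $\nu=1$, the same holds with $\mathcal P'$ in place of $\mathcal P$, for every $\beta'>0$ and with $\kappa=\frac{2\nu}{1+\nu}$.*

*Remark 2.* By (9), the number of evaluations needed to reach the optimal order $\delta^\kappa$ is, up to constants, as follows.

| $X$ | $Y$ | evaluations |
|---|---|---|
| $L^r$ | $L^\infty$ or $C[0,1]$ | $\delta^{-(q-\kappa)}$ |
| worst smooth $q$-convex space | worst $s$-smooth space | $\delta^{-(q-\kappa)/(1+q-q/s)}$ |
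| $L^r$ | $L^1$ | $\delta^{-(q-\kappa)/q}$ |

In Theorem 1 of [9] one may take $p=q$ and $\alpha_n=\bar\alpha/(n+n_0)$, with first $\bar\alpha$ and then $n_0$ large. For small $\beta'$ and $\rho$ this gives the rate $\delta^\kappa$ after $O(\delta^{-(q-\kappa)})$ steps. So for $L^\infty$ data, the iteratively regularized Landweber iteration has optimal order of complexity among all deterministic methods. For $X=L^2$, case (ii) shows that every exponent strictly between those of conjugate gradients and Landweber iteration is the exact one for some uniformly convex and uniformly smooth data space.

*Proof of Theorem 1.* The main step is to show that, for all $u\in X$,
$$\mathcal G:=\|A\bar z-b\|+h(\bar z)-\|Au-b\|-h(u)\le C_0\,T^{-\omega}\mu\Big(1+\frac{\|u\|^q}{\mu^q}\Big), \tag{10}$$
where $C_0$ depends only on the spaces.

*Step 1: an estimate common to both settings.* Let $H_t=G_{t-1}+Az_{t-1}-b$, so that $G_t=H_t+Ad_t$. Put
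$$L_t(z)=\langle\lambda_t,Az-b\rangle+h(z),\qquad E_t=W_t(G_t)-W_{t-1}(H_t)-\langle\lambda_t,Ad_t\rangle .$$
By convexity, $W_{t-1}(H_t)\le W_{t-1}(G_{t-1})+\langle\lambda_t,Az_{t-1}-b\rangle$. Hence
$$W_t(G_t)-W_{t-1}(G_{t-1})\le\langle\lambda_t,Az_t-b\rangle+E_t .$$
We sum over $t$ and use $G_T=T(A\bar z-b)$ and the convexity of $h$. This gives
$$T\big(\|A\bar z-b\|+h(\bar z)\big)\le W_0(0)+\sum_{t=1}^T\big(L_t(z_t)+E_t\big). \tag{11}$$

Set $z_{T+1}=u$, $\Phi_{-1}=\Phi_0$ and $\Psi_t=L_1+\dots+L_t+\Phi_{t-1}$. For $0\le t\le T$ the point $z_t$ minimizes $\Psi_t$, so
$$B_{t+1}:=\Psi_t(z_{t+1})-\Psi_t(z_t)\ge0 .$$
Since $\Psi_0(z_0)=0$, telescoping yields
$$\sum_{t=1}^TL_t(u)+\Phi_T(u)=\sum_{t=1}^TL_t(z_t)+N,\qquad N:=\sum_{t=1}^{T+1}B_t+\sum_{t=1}^T(\Phi_t-\Phi_{t-1})(z_{t+1}).$$
Together with (11) and $L_t(u)\le\|Au-b\|+h(u)$, this shows
$$T\mathcal G\le W_0(0)+\sum_{t=1}^TE_t+\Phi_T(u)-N. \tag{12}$$

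*Step 2: setting (A).* From (3) and the concavity of the $s$-th root we get $E_t\le C_sa^{1-s}\|d_t\|^s$. From (2) we get $B_t\ge C_sa\mu^{-q}\|d_t\|^q$. Define $\sigma\ge0$ by $\sum_{t\le T}\|d_t\|^q=\mu^q\sigma^q$. By Hölder's inequality, $\sum_{t\le T}\|d_t\|^s\le a^s\sigma^s$. Thus (12) gives
$$T\mathcal G\le a\Big(1+C_s(\sigma^s-\sigma^q)+\frac{C_s\|u\|^q}{q\,c_q\,\mu^q}\Big).$$
As $\sigma^s-\sigma^q\le1$ and $a/T=\mu T^{-\omega}$, (10) follows.

*Step 3: setting (B).* In this step, constants depend only on $r$. Let $Q\ge0$ and $g\ne0$ be real numbers. The first order Taylor remainder of $G\mapsto\sqrt{G^2+Q^2}$ for the increment $g$ is at most
$$\min\Big\{\frac{g^2}{2Q},\,2|g|\Big\}\le\frac{3g^2}{2Q+|g|}\le3\big(\sqrt{Q^2+g^2}-Q\big).$$
Moreover, $\sqrt{G^2+Q^2}$ is $1$-Lipschitz in $Q$. Therefore $E_t\le4\int(Q_t-Q_{t-1})$. With independent random signs $\epsilon_t$, Khintchine's inequality gives
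$$\sum_{t=1}^TE_t\le4\|Q_T\|_1\le C\,\mathbb E\Big\|A\sum_{t=1}^T\epsilon_td_t\Big\|_1\le C\Big(\mathbb E\Big\|\sum_{t=1}^T\epsilon_td_t\Big\|_r^r\Big)^{1/r}\le C\|S_T\|_r. \tag{13}$$

We claim that, for some $c>0$,
$$N\ge(1+c)\,\mu^{1-r}\|S_T\|_r^r. \tag{14}$$
Put $S_{-1}=0$, $d_0=0$, $\pi_0=0$ and
$$\pi_t=d_t^2\,(S_{t-2}+|z_{t-1}|+|z_t|)^{r-2}\qquad(1\le t\le T+1),$$
with $\pi_t=0$ where $d_t=0$. Minimality of $z_{t-1}$ and convexity of the $L_i$ imply
$$B_t\ge\Phi_{t-2}(z_t)+\Phi_{t-2}(z_{t-1})-2\Phi_{t-2}\big(\tfrac{z_t+z_{t-1}}2\big)\ge c\mu^{1-r}\int\pi_t. \tag{15}$$
The last inequality holds because the distributional second derivative of $z\mapsto(|z|+S)^r$ is at least $r(r-1)(|z|+S)^{r-2}$. For $r>2$ one uses this on the quarter of the segment next to the endpoint of larger modulus.

Now argue pointwise, with $\Delta_t=S_t^r-S_{t-1}^r$ for $1\le t\le T$. The integrand of $\mu^{r-1}(\Phi_t-\Phi_{t-1})(z_{t+1})$ equals
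$$I_t=\int_{S_{t-1}}^{S_t}r(|z_{t+1}|+\tau)^{r-1}\,d\tau .$$
Hence $I_t\ge\Delta_t$ everywhere, and $I_t\ge2^{r-1}\Delta_t$ where $|z_{t+1}|\ge S_t$. At the remaining points we show that
$$\Delta_t\le C(\pi_{t-1}+\pi_t+\pi_{t+1}). \tag{16}$$
Note that $\Delta_t\le Cd_t^2S_t^{r-2}$. There are three cases.

- If $r\ge2$, then $S_t\le S_{t-2}+|d_{t-1}|+|d_t|$ gives $\Delta_t\le C(d_t^2S_{t-2}^{r-2}+|d_{t-1}|^r+|d_t|^r)\le C(\pi_{t-1}+\pi_t)$.
- If $r<2$ and $|z_t|\le2S_t$, then $S_{t-2}+|z_{t-1}|+|z_t|\le6S_t$, so $\Delta_t\le C\pi_t$.
- If $r<2$ and $|z_t|>2S_t>2|z_{t+1}|$, then $|d_{t+1}|\ge|z_t|/2$ and $S_{t-1}+|z_t|+|z_{t+1}|\le2|z_t|$. So $\pi_{t+1}\ge c|z_t|^r\ge c\Delta_t$.

This proves (16). Consequently $\Delta_t\le C(I_t-\Delta_t+\pi_{t-1}+\pi_t+\pi_{t+1})$ at every point. Summing over $t$, integrating and using (15), we obtain (14).

Finally, $W_0(0)=0$, and with $c$ as in (14),
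$$\Phi_T(u)\le\mu^{1-r}\big((1+\tfrac c2)\|S_T\|_r^r+C\|u\|^r\big).$$
So (12)–(14) yield
$$T\mathcal G\le C\|S_T\|_r-\tfrac c2\mu^{1-r}\|S_T\|_r^r+C\mu^{1-r}\|u\|^r\le C\mu\big(1+\|u\|^r/\mu^r\big).$$
Since $r\le q$, this implies (10).

*Step 4: the outer iteration.* Choose $M$ so large that
$$\vartheta:=\frac{C_0}M\le\min\Big\{\frac1{q\,5^q},\ \frac{c_q}{8(2^q+1)}\Big\}.$$
We show by induction that $x_k\in\mathcal B$ and $\|F(x_k)-y^\delta\|\le\varepsilon_k$. For $k=0$ this follows from $\|F'\|\le1$ and $\delta\le\rho$.

Let $k<k_*$ and $u=x^\dagger-x_k$. By (4),
$$\|Au-b\|\le\delta+\tfrac1{20}(\varepsilon_k+\delta)\le\varepsilon_k/8 .$$
For a trial value $\mu$, write $x=x_k+\bar z$ and $m=\|A\bar z-b\|/\varepsilon_k$. Then (8) and (10) give
$$m\mu^q+R(x)-R(x^\dagger)\le\tfrac16\mu^q+\vartheta\|u\|^q. \tag{17}$$
Since $\|u\|\le5\rho$, we have $R(x^\dagger)+\vartheta\|u\|^q\le2\rho^q/q$. A rejection means $m>\frac13$, and by (17) it forces $\mu^q<12\rho^q/q$. So the search ends.

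Every trial value equals $\varepsilon_k\le2\rho$ or is twice a rejected one. Hence (17) also gives
$$\|x\|^q\le\big(2+2^q\max\{2,q/6\}\big)\rho^q\le(4\rho)^q ,$$
that is, all trial points lie in $\mathcal B$. By (4),
$$\|F(x)-y^\delta\|\le\tfrac{20m+1}{19}\,\varepsilon_k .$$
On acceptance this is at most $\varepsilon_{k+1}$, which completes the induction.

For every trial point we also get $\|F(x)-y\|\le(1+2m)\varepsilon_k$. Combining (5) with (17) therefore yields
$$m\mu^q+\tfrac12D(x,x^\dagger)\le\tfrac16\mu^q+\vartheta\|u\|^q+\beta(1+2m)\varepsilon_k^\kappa. \tag{18}$$
If $m>\frac13$, it follows that $\mu^q\le6\vartheta\|u\|^q+10\beta\varepsilon_k^\kappa$. Thus every trial value satisfies
$$\mu^q\le6\cdot2^q\vartheta\|u\|^q+C\varepsilon_k^\kappa. \tag{19}$$
We insert this into (18) for the accepted point and use (2):
$$D(x_{k+1},x^\dagger)\le2(2^q+1)\vartheta\|u\|^q+C\varepsilon_k^\kappa\le\tfrac14D(x_k,x^\dagger)+C\varepsilon_k^\kappa .$$
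As $D(0,x^\dagger)\le\rho^q$ and $\varepsilon_k^\kappa\le2\varepsilon_{k+1}^\kappa$, we conclude that $D(x_k,x^\dagger)\le C\varepsilon_k^\kappa$ for all $k\le k_*$. This is the error estimate.

Now (19) gives $\mu\le C\varepsilon_k^{\kappa/q}$. Summing $T$ over the doubling sequence of trial values, step $k$ costs at most $C\varepsilon_k^{-(q-\kappa)/(q\omega)}$ evaluations. The sum over $k<k_*$ is geometric, and $\varepsilon_k>20\delta$ for these $k$. This gives the asserted cost. ∎

*Proof of Theorem 2.*

*Step 1: geometry of $Z_s$.* We use two facts from [1, Theorems 4.1.2 and 5.1.2]. First, an operator with norms $N_1,N_2$ at the endpoints of two couples has norm at most $N_1^{1-\theta}N_2^\theta$ between the complex interpolation spaces. Second, finite $\ell^p$-sums interpolate isometrically, with $1/p$ depending affinely on $\theta$. In particular, for finitely supported vectors $\varphi$ and functionals $w$,
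$$\|\varphi\|_{Z_s}\le\|\varphi\|_{Z_1}^{1-\theta}\|\varphi\|_{\ell^2}^\theta,\qquad \|w\|_{Z_s^*}\le\|w\|_{Z_1^*}^{1-\theta}\|w\|_{\ell^2}^\theta. \tag{20}$$
These inequalities are trivial for $s=1$ and $s=2$.

The map $(v,w)\mapsto(v+w,v-w)$ has norm $1$ from $Z_1\oplus_1Z_1$ to $Z_1\oplus_\infty Z_1$, and norm $\sqrt2$ on $Z_2\oplus_2Z_2$. For $s>1$, interpolation gives Clarkson's inequality in $Z_s$:
$$\|v+w\|^{s^*}+\|v-w\|^{s^*}\le2\big(\|v\|^s+\|w\|^s\big)^{s^*/s}.$$
It implies uniform convexity. Since $s\le s^*$, it also implies
$$\|v+w\|^s+\|v-w\|^s\le2\|v\|^s+2\|w\|^s .$$
With $\|v-w\|^s\ge\|v\|^s-s\langle j_s(v),w\rangle$ we obtain (3) with $C_s=2$. The assertions on $(Z_{q^*})^*$ follow by duality.

The upper bound in (9) now follows from Theorem 1, applied with the noise level $\max\{\delta,Cn^{-q\omega/(q-\kappa)}\}$. If this level exceeds $\rho$, we return $0$. The same argument covers $\mathcal P'$, since (6) implies (5).

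*Step 2: a criterion for the variational inequalities.* There is $c_*>0$ such that, if $\|A\|\le1$, $\Lambda\ge1$ and
$$Jx^\dagger=A^*v,\qquad\|v\|\le\Lambda a^{q-1},\qquad a:=\|x^\dagger\|=(c_*\Lambda^{-\kappa})^{\frac1{q-\kappa}}, \tag{21}$$
then $(A,x^\dagger)\in\mathcal P$. Indeed, let $z=x^\dagger-x$. The quantity $\langle Jx^\dagger,z\rangle-\frac12D(x,x^\dagger)$ is at most $\Lambda a^{q-1}\|Az\|$. By (2) and Young's inequality it is also at most $Ca^q$. So it is bounded by the geometric mean
$$(Ca^q)^{1-\kappa}\big(\Lambda a^{q-1}\|Az\|\big)^\kappa=C^{1-\kappa}c_*\|Az\|^\kappa .$$
For small $c_*$ this gives (5), as well as $a\le\rho$.

If $q=2$ or $X=L^r$, we have in addition
$$|\langle Jx^\dagger,z\rangle|\le Ca^{q/2}D(x^\dagger,x)^{1/2}.$$
For $q=2$ this follows from (2). For $r>2$ it follows from the Cauchy–Schwarz inequality and $\int|x^\dagger|^{r-2}z^2\le CD(x^\dagger,x)$. A geometric mean with the bound $\Lambda a^{q-1}\|Az\|$ gives (6) with constant $Cc_*^{(1+\nu)/2}$. For $\nu=1$ the latter bound alone suffices. So under the additional assumption of the theorem, (21) with small $c_*$ also implies $(A,x^\dagger)\in\mathcal P'$.

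All problems constructed below satisfy (21). For the first one, take unit vectors $f\in X^*$ and $g\in Y$, and let
$$Ax=\Lambda^{-1}\langle f,x\rangle g,\qquad x^\dagger=\pm aJ^{-1}f,\qquad y^\delta=0 .$$
For small $\delta$ we can choose $\Lambda\ge1$ such that $a/\Lambda=\delta$. No method can distinguish the two signs, so $e(n,\delta)\ge a^q=c_*\delta^\kappa$. By monotonicity in $\delta$, we have $e(n,\delta)\ge c\delta^\kappa$ for all $\delta\le\rho$.

*Step 3: two weakly null trees.* Fix $n$ and put $T=2n$. Write $\gamma i$ for the sequence $\gamma$ extended by $i\in\mathbb N$. We construct $f_\gamma\in X^*$ for $\gamma\in\Gamma$, and $g_\gamma\in Y$ for $\gamma\in\Gamma\cup\{\emptyset\}$, all of norm at most one, such that for each $\gamma\in\Gamma\cup\{\emptyset\}$
$$f_{\gamma i}\rightharpoonup0,\qquad g_{\gamma i}\rightharpoonup0\qquad(i\to\infty). \tag{22}$$
For a branch $\emptyset=\gamma_0\prec\gamma_1\prec\dots\prec\gamma_T$, where $\gamma_t$ has length $t$, write
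$$f_t=f_{\gamma_t},\quad g_t=g_{\gamma_{t-1}}\quad(1\le t\le T),\qquad g_{T+1}=0,\qquad\xi=\sum_{t=1}^Tf_t .$$
We require the following on every branch. Here $K\ge1$ is independent of $n$ and of the branch, and $\sigma>0$ is independent of the branch.

- (a) The operator $A_0x=\sum_{t=1}^T\langle f_t,x\rangle(g_t-g_{t+1})$ has norm at most $K$.
- (b) We have $\|\xi\|=\sigma$ and $\|\sum_{t>n}f_t\|\le\sigma$. The unit vector $x^\circ=J^{-1}(\xi/\sigma)$ satisfies $\langle f_t,x^\circ\rangle=\sigma/T$ for all $t$.
- (c) There is $w\in Y^*$ with $\langle w,g_t\rangle=T+1-t$ for all $t$ and $\|w\|\le KT^\omega\sigma$.

For $\zeta\in\mathbb R^T$, with $\zeta_0=0$, we abbreviate
$$U\zeta=\sum_{t=1}^T\zeta_t(g_t-g_{t+1})=\sum_{t=1}^T(\zeta_t-\zeta_{t-1})g_t .$$

*The tree in $Y=Z_s$.* Let $g_\gamma=e_{1\gamma}$ be the unit vector at the sequence $\gamma$ prefixed by $1$. By (20), a signed sum of $m$ unit vectors at distinct successors $\gamma i$ of one node has norm at most $m^{\theta/2}=o(m)$. Hence these unit vectors are weakly null.

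The partial sums of $U\zeta$ along the tree take only the values $\zeta_t$. So
$$\|U\zeta\|_{Z_1}=\max_t|\zeta_t|,\qquad\|U\zeta\|_{Z_2}^2=\sum_{t=1}^T(\zeta_t-\zeta_{t-1})^2. \tag{23}$$
Interpolating $U$ between $\ell^\infty$ and $\ell^2$ gives
$$\|U\zeta\|_{Z_s}\le2\|\zeta\|_{\ell^{s^*}}. \tag{24}$$
The functional $w:\varphi\mapsto\sum_{t=1}^T(T+1-t)\varphi(1\gamma_{t-1})$ is a sum of $T$ partial sums. Its norms on $Z_1$ and $Z_2$ are therefore at most $T$ and $T^{3/2}$, and (20) gives $\|w\|\le T^{2-1/s}$. Thus (c) holds with $\omega=1+\frac1q-\frac1s$ as soon as
$$\sigma\ge cT^{1-1/q}. \tag{25}$$

*Case (ii) with $X=(Z_{q^*})^*$.* Take $f_\gamma=e_\gamma\in Z_{q^*}=X^*$, so that (22) holds as before. For $Z_{q^*}$ the interpolation parameter is $2/q$. By (20), both $\xi$ and $\sum_{t>n}f_t$ have norm at most $T^{1-1/q}$.

The functional $\varphi\mapsto\sum_{t=1}^T\varphi(\gamma_t)$ is an element of $X$. By (20) its norm is at most $T^{1/q}$, and its value at $\xi$ is $T$. So $\sigma=T^{1-1/q}$, and by strict convexity this element equals $T^{1/q}x^\circ$. This proves (b) and (25).

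For (a), let $\zeta_t=\langle f_t,x\rangle$, so that $|\zeta_t|\le\|x\|$. If $\sum_{t=1}^T\chi_t^2\le1$ and $\chi_{T+1}=0$, then
$$\sum_{t=1}^T\chi_t(\zeta_t-\zeta_{t-1})=\Big\langle\sum_{t=1}^T(\chi_t-\chi_{t+1})f_t,\ x\Big\rangle\le2\|x\| ,$$
because the vector paired with $x$ has norm at most $2$ in both $Z_1$ and $Z_2$. Now (23) and (20) give $\|A_0x\|=\|U\zeta\|_{Z_s}\le2\|x\|$.

*Case (ii) with $X=L^r$, $q\le s^*$.* For $r>2$, let the $f_\gamma\in L^{r^*}$ be normalized indicator functions of pairwise disjoint sets. For $r\le2$, let them be independent symmetric $\pm1$ valued functions. Both families satisfy (22), and (b) holds by symmetry and unconditionality. Hölder's or Khintchine's inequality, respectively, gives (25) and
$$\|(\langle f_t,x\rangle)_t\|_{\ell^q}\le C\|x\| .$$
Since $q\le s^*$, (a) follows from (24).

*Case (i).* Take $s=1$ in the preceding case. The closed span of the $g_\gamma$ is separable, so it embeds isometrically into $C[0,1]$ and into $L^\infty$. Properties (22), (a) and (b) are unchanged, and (c) is preserved by the Hahn–Banach theorem.

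*Case (iii).* For every $r$, let the $f_\gamma\in L^{r^*}$ be independent symmetric $\pm1$ valued functions, and likewise the $g_\gamma\in L^1$. Again (22) and (b) hold. Khintchine's inequality gives $\sigma\ge c\sqrt T$ and
$$\|A_0x\|_1\le2\|(\langle f_t,x\rangle)_t\|_{\ell^2}\le C\|x\| .$$
Together with the Hahn–Banach theorem, it also provides $w$ with the prescribed values and $\|w\|\le CT^{3/2}$. This is (c) with $\omega=1$.

*Step 4: a problem on which a given method is slow.* As in the Hilbert space argument of [14], the operator is constructed while the method runs. Fix a method with $n$ rounds and $\delta>0$. Let $\Lambda=2K(K+1)T^\omega$, define $a$ by (21), and give the method the data
$$y^\delta=\frac{a\sigma}{(K+1)T}\,g_\emptyset .$$
Let $\eta\in(0,1)$ be a small number, specified below independently of the branch. Put $\tilde g_1=g_\emptyset$.

Suppose that $\gamma_{t-1}$ has been chosen and that the method has submitted $(u_j,\lambda_j)$ for $j\le t$. The distance of a vector from the common kernel of finitely many functionals equals the norm of its action on their span. By (22), we can therefore choose $\gamma_t=\gamma_{t-1}i$ with $i$ so large that there are $\tilde f_t\in X^*$ and $\tilde g_{t+1}\in Y$ with
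$$\|\tilde f_t-f_{\gamma_t}\|\le\eta,\qquad\|\tilde g_{t+1}-g_{\gamma_t}\|\le\eta,\qquad\langle\tilde f_t,u_j\rangle=\langle\lambda_j,\tilde g_{t+1}\rangle=0\quad(j\le t). \tag{26}$$
We answer round $t\le n$ with the pair
$$\frac1{K+1}\sum_{j<t}\langle\tilde f_j,u_t\rangle(\tilde g_j-\tilde g_{j+1}),\qquad\frac1{K+1}\sum_{j\le t}\langle\lambda_t,\tilde g_j-\tilde g_{j+1}\rangle\tilde f_j. \tag{27}$$
After the method has returned $\hat x$, we continue the selection (26) for $t=n+1,\dots,T$ with $u_t=\hat x$ and $\lambda_t=0$. Then we replace $\tilde g_{T+1}$ by $0$ and define
$$\tilde Ax=\sum_{t=1}^T\langle\tilde f_t,x\rangle(\tilde g_t-\tilde g_{t+1}),\qquad A=\frac{\tilde A}{K+1},\qquad x^\dagger=a\,J^{-1}\Big(\frac{\tilde A^*w}{\|\tilde A^*w\|}\Big),$$
with $w$ from (c) for the selected branch. By (26), the answers (27) are exactly $Au_t$ and $A^*\lambda_t$. Hence the method returns $\hat x$ when it is run on $A$ and $y^\delta$.

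By (b) and (c),
$$A_0^*w=\xi,\qquad A_0x^\circ=\frac\sigma T\,g_\emptyset ,$$
and by (26), $\|\tilde A-A_0\|\le6T\eta$. Since $J^{-1}$ is uniformly continuous on bounded sets, the quantities $\|\tilde A^*w-\xi\|$, $\|x^\dagger-ax^\circ\|$ and $\|Ax^\dagger-y^\delta\|$ tend to zero with $\eta$, uniformly over all branches and all choices in (26). Moreover, $\langle\sum_{t>n}f_t,ax^\circ\rangle=a\sigma/2$. So $\eta$ can be fixed in advance such that, with $\psi=\sum_{t>n}\tilde f_t$,
$$\|A\|\le1,\quad\|\tilde A^*w\|\ge\frac\sigma2,\quad\|Ax^\dagger-y^\delta\|\le\delta,\quad\|\psi\|\le2\sigma,\quad\langle\psi,x^\dagger\rangle\ge\frac{a\sigma}3 .$$

Then $Jx^\dagger=A^*v$ with $v=(K+1)a^{q-1}w/\|\tilde A^*w\|$, and $\|v\|\le\Lambda a^{q-1}$ by (c). Thus (21) holds and the problem is admissible. On the other hand, $\langle\psi,\hat x\rangle=0$ by (26). It follows that $\|\hat x-x^\dagger\|\ge a/6$, and therefore
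$$e(n,\delta)\ge(a/6)^q=c\,n^{-\frac{q\omega\kappa}{q-\kappa}} .$$
Together with Step 2, this proves the lower bound in (9). ∎

*Remark 3.* Under the identification of $Z_1$ with $\ell^\infty(\Gamma)$, the $g_t$ are indicator functions of nested sets $I_1\supset I_2\supset\dots$, and $A_0x$ takes the value $\langle f_t,x\rangle$ on $I_t\setminus I_{t+1}$. Each of these layers counts fully in the supremum norm, but the next one can always be placed where the functionals used so far have almost no mass. A method therefore discovers only one equation per round.

This requires arbitrarily fine resolution of the data. Accordingly, Theorem 2 concerns bounds that are independent of the discretization, and it is consistent with the dimension dependent results of [11]. It makes no claim about randomized methods. Case (iii) shows that a particular data space can be cheaper than its power type of smoothness predicts: neither $L^1$ nor $L^\infty$ is $s$-smooth for any $s>1$, yet their complexity exponents differ by the factor $q$.
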